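# Plants Reachable Through Cascaded Two-Port Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller connected to a plant through cascaded two-port channels sees an equivalent plant. We ask which real rational plants can arise in this way from a given one when the total angle of the cascade, the sum of the arcsines of its uncertainty bounds, is less than a given $\theta\le\pi/2$. For linear channels, and for nonlinear channels measured by incremental gain, the answer is exactly a ball in a new metric: the pointwise gap evaluated at matrix-valued frequencies. This metric is the value of a finite semidefinite program. For nonlinear channels measured by gain alone, the description fails. For every $\varepsilon>0$ there are two second-order plants that are connected by one nonlinear channel of gain at most $\varepsilon$, but by no linear cascade of total angle below $\pi/2-\varepsilon$.

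## I. Introduction

An uncertainty model is useful when we know both how much of it a feedback loop tolerates and which systems it contains. For normalized coprime factor perturbations, the gap metric answers both questions [1]. This paper addresses the second question for uncertain communication channels.

In the two-port model of a networked control system (NCS) [2], [3], each bidirectional channel has a transmission matrix $I+\Delta_k$. A cascade of $l$ channels replaces the graph $\mathcal G_P$ of the plant by
$$(I+\Delta_l)\cdots(I+\Delta_1)\,\mathcal G_P .$$
Zhao, Khong and Qiu [4], [5] allow nonlinear $\Delta_k$ with $\|\Delta_k\|\le r_k$. Under well-posedness assumptions, they show that a stable linear time-invariant (LTI) loop with margin $b_{P,C}$ tolerates all such channels exactly when $\sum_k\arcsin r_k<\arcsin b_{P,C}$. The same condition governs LTI channels [3]. These results enclose the equivalent plant in a gap ball or a conelike set. They do not determine which plants actually occur.

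We therefore ask: *how large a total angle does a cascade need to make one LTI plant look exactly like another?* The answer tells us which changes in an identified model can be attributed to the network, and which plants a party tampering with the network can imitate. We treat total angles below $\pi/2$, the whole range in which the stability condition can hold. There are two main results.

1. Suppose the channels are linear, or are measured by incremental gain. Then the required angle is $\arcsin\delta_\star$, where $\delta_\star$ is the largest gap between the two plants when the Laplace variable is replaced by a matrix $A$ with $A+A^*\ge0$. One rational channel does as well as any such cascade, and a semidefinite program computes $\delta_\star$ (Theorems 1 and 2).
2. Nonlinear channels measured by gain, as in [4], [5], can be arbitrarily cheaper, even though both plants are LTI (Theorem 3). Thus linear and nonlinear channels obey the same stability condition but produce very different sets of LTI plants.

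The closest earlier metric is the pointwise gap [6], [7], which uses scalar $A$. Our example shows that it and the ordinary gap can both be close to zero while $\delta_\star$ is close to one. Causal maps between graphs underlie the nonlinear gap of [8] and its incremental version in [9], to which we return in Remark 1.

The proof of Theorem 1 solves a two-sided equation $\tilde G_1\Delta G_0=-\tilde G_1G_0$ under a norm constraint. The one-sided problem is the subject of Leech's theorem [10], and [11] treats it for functions of matrix variables. Our duality and compression argument follows the method of Sarason [12]. Linearization by invariant means [13, Ch. 7] and averaging over time shifts [14] are also borrowed tools.

Section II fixes notation, and Section III computes the metric. Section IV determines what cascades can reach, and Section V concludes. Two proofs are deferred to the appendices.

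## II. Preliminaries

### A. Signals and Channels

Let $\mathcal H_2^n$ be the space of square-integrable $\mathbb R^n$-valued signals on $[0,\infty)$, and let $\Gamma_\tau$ denote truncation to $[0,\tau)$. For a causal operator $\Delta$ on $\mathcal H_2^n$ with $\Delta0=0$, the gain and the incremental gain are
$$\|\Delta\|=\sup_{z\ne0}\frac{\|\Delta z\|}{\|z\|},\qquad \|\Delta\|_{\rm inc}=\sup_{z\ne z'}\frac{\|\Delta z-\Delta z'\|}{\|z-z'\|}.$$
They agree for linear $\Delta$. By causality, both bounds also hold for truncated signals.

Throughout, $P_0$ and $P_1$ are proper real rational $p\times m$ plants, possibly unstable. Their graphs are $\mathcal G_0,\mathcal G_1\subset\mathcal H_2^n$, where $n=m+p$.

**Definition 1.** A *channel* is a causal operator $T=I+\Delta$ on $\mathcal H_2^n$ with $\Delta0=0$ and $\|\Delta\|<1$ that has a causal finite-gain inverse. A cascade of channels *carries $P_0$ to $P_1$* if $T_l\cdots T_1\mathcal G_0=\mathcal G_1$.

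If $\|\Delta\|_{\rm inc}<1$, the inverse exists by the contraction principle.

### B. Graph Symbols and Gaps

Doubly coprime factorizations give matrices over $\mathcal{RH}_\infty$ such that
$$L_iG_i=I,\qquad \tilde G_iG_i=0,\qquad G_iL_i+K_i\tilde G_i=I,\tag{1}$$
and $\mathcal G_i=G_i\mathcal H_2^m=\ker\tilde G_i$ for $i=0,1$.

Let $d\ge1$ bound the McMillan degrees of both plants. Place all state-feedback and observer poles at $s=-1$. The matrices in (1) are then real polynomials of degree at most $d$ in $\lambda=(1-s)/(1+s)$.

For a matrix polynomial $F=\sum F_k\lambda^k$ and a bounded operator $Z$, put $F[Z]=\sum F_k\otimes Z^k$. By (1), $G_i[Z]$ is injective and
$$\operatorname{im}G_i[Z]=\ker\tilde G_i[Z],\qquad \operatorname{im}\tilde G_i[Z]^*=(\operatorname{im}G_i[Z])^\perp.\tag{2}$$

The directed gap from a closed subspace $\mathcal X$ to a closed subspace $\mathcal Y$ is
$$\sup\{|\langle f,h\rangle| : f\in\mathcal X,\ h\perp\mathcal Y,\ \|f\|,\|h\|\le1\}.$$
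The larger of the two directed gaps is the metric $\operatorname{gap}(\mathcal X,\mathcal Y)$. The two coincide for subspaces of equal finite dimension. We write $\delta_{\rm gap}(P_0,P_1)=\operatorname{gap}(\mathcal G_0,\mathcal G_1)$.

### C. Matrix Frequencies

A *matrix frequency* is a matrix $A\in\mathbb C^{N\times N}$ with $A+A^*\ge0$. Substituting $A$ for $s$ in each entry of $G_i$ gives an $mN$-dimensional subspace
$$\mathcal G_i(A)=\operatorname{im}G_i(A)\subset\mathbb C^{nN}.$$
It does not depend on the coprime factorization. If no eigenvalue of $A$ is a pole of $P_i$, it is the graph of the matrix $P_i(A)$.

**Definition 2.** With $A$ ranging over the $N\times N$ matrix frequencies, set
$$\delta_N(P_0,P_1)=\sup_A\operatorname{gap}\big(\mathcal G_0(A),\mathcal G_1(A)\big),\qquad \delta_\star=\sup_N\delta_N .$$

Thus $\delta_1$ is the pointwise gap. We have $G_i(A)=G_i[Z]$ for the contraction $Z=(I-A)(I+A)^{-1}$, and every strict contraction arises in this way. Since $G_i[Z]$ is injective, its image depends continuously on $Z$. Hence
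$$\delta_N=\max_{Z\in\mathbb C^{N\times N},\ \|Z\|\le1}\operatorname{gap}\big(\operatorname{im}G_0[Z],\operatorname{im}G_1[Z]\big).\tag{3}$$

## III. The Gap at Matrix Frequencies

Matrix frequencies constrain every incrementally bounded correspondence between two graphs. The following statement is proved in Appendix I.

**Proposition 1.** Suppose that $\Phi:\mathcal G_0\to\mathcal G_1$ satisfies
$$\|\Gamma_\tau[(\Phi z-z)-(\Phi z'-z')]\|\le r\|\Gamma_\tau(z-z')\|\tag{4}$$
for all $z,z'\in\mathcal G_0$ and $\tau\ge0$. Then $\delta_\star(P_0,P_1)\le r$.

We next show that this bound is exact and computable. Write $G_0=\sum_{k=0}^dB_k\lambda^k$ and $\tilde G_1=\sum_{k=0}^d\tilde B_k\lambda^k$, and put
$$B=[B_0\ \cdots\ B_d],\qquad \tilde B=[\tilde B_0^T\ \cdots\ \tilde B_d^T].$$
Let $X,Y,V$ be real block matrices, with $X$ and $Y$ symmetric. Their blocks are indexed by $0\le j,k\le d$ and have sizes $m\times m$, $p\times p$ and $m\times p$, respectively. Define $\sigma_\star$ as the supremum of $\operatorname{tr}(BV\tilde B^T)$ subject to
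$$\begin{gathered}
\begin{bmatrix}X&V\\V^T&Y\end{bmatrix}\ge0,\qquad \operatorname{tr}(BXB^T)\le1,\qquad \operatorname{tr}(\tilde BY\tilde B^T)\le1,\\
[X_{j+1,k+1}]_{j,k<d}\le[X_{jk}]_{j,k<d},\qquad [Y_{j+1,k+1}]_{j,k<d}\le[Y_{jk}]_{j,k<d},\\
V_{j+1,k}=V_{j,k+1}\quad(j,k<d).
\end{gathered}\tag{5}$$

**Theorem 1.** With $N_0=(d+1)n$,
$$\delta_\star(P_0,P_1)=\inf_{Q,\tilde Q\in\mathcal{RH}_\infty}\|I-G_1Q-\tilde Q\tilde G_0\|_\infty=\sigma_\star=\delta_{N_0}(P_0,P_1).$$

*Proof.* Call the infimum $\gamma$. It suffices to prove $\delta_\star\le\gamma\le\sigma_\star\le\delta_{N_0}$.

*Step 1: $\delta_\star\le\gamma$.* Any $T=G_1Q+\tilde Q\tilde G_0$ maps $\mathcal G_0$ into $\mathcal G_1$ and satisfies (4) with $r=\|T-I\|_\infty$. Proposition 1 applies.

*Step 2: $\gamma\le\sigma_\star$.* Work in the space of continuous $\mathbb C^{n\times n}$-valued functions on $|\lambda|=1$, with the supremum of the spectral norm. Let $\mathcal T$ be the subspace of all $G_1Q+\tilde Q\tilde G_0$ with complex polynomials $Q,\tilde Q$. Put $\gamma'=\operatorname{dist}(I,\mathcal T)$. Taking real parts of coefficients does not increase the norm, so $\gamma\le\gamma'$. Since $\sigma_\star\ge0$, we may assume $\gamma'>0$.

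The Hahn–Banach theorem gives a functional $\ell$ of norm one with $\ell(\mathcal T)=0$ and $\ell(I)=\gamma'$. By the Riesz theorem, $\ell(T)=\int\operatorname{tr}(TW)\,d\nu$, where $\nu$ is a probability measure and $W$ has trace norm one almost everywhere. Polar decomposition gives $W=fh^*$ with $f$ and $h$ of Frobenius norm one.

Regard the rows of $f$ and $h$ as elements of $\mathcal K=L_2(\nu;\mathbb C^n)$, and let $U$ be multiplication by $\lambda$ on $\mathcal K$. Then $f,h\in\mathcal K^n$ are unit vectors, and for every polynomial $T$,
$$\ell(T)=\langle T[U]f,h\rangle .$$

Let $\mathcal K_1$ be the smallest closed $U$-invariant subspace containing the components of $f$. Let $\mathcal K_2\subset\mathcal K_1$ be the smallest one containing the components of $\tilde G_0[U]f$. Varying $\tilde Q$ and $Q$ in $\ell(\mathcal T)=0$ gives
$$h\perp\mathcal K_2^n,\qquad h\perp G_1[U]\mathcal K_1^m.\tag{6}$$

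Let $\Pi$ be the orthogonal projection onto $\mathcal E=\mathcal K_1\ominus\mathcal K_2$, applied componentwise to tuples. The operator $Z=\Pi U|_{\mathcal E}$ is a contraction. Since $\mathcal K_2$ is invariant, $\Pi U=Z\Pi$ on $\mathcal K_1$. The first relation in (6) gives $\langle w,h\rangle=\langle\Pi w,\Pi h\rangle$ for $w\in\mathcal K_1^n$. Consequently,
$$\tilde G_0[Z]\Pi f=0,\qquad \Pi h\perp\operatorname{im}G_1[Z],\qquad \langle\Pi f,\Pi h\rangle=\gamma'.$$
By (2), there are $x\in\mathcal E^m$ and $y\in\mathcal E^p$ with $\Pi f=G_0[Z]x$ and $\Pi h=\tilde G_1[Z]^*y$.

Take the real part of the Gram matrix of the components of
$$x,\ Zx,\ \dots,\ Z^dx,\quad y,\ Z^*y,\ \dots,\ Z^{*d}y.$$
It satisfies (5). The two traces are $\|\Pi f\|^2$ and $\|\Pi h\|^2$. The second line holds because $Z$ and $Z^*$ are contractions. The third holds because $\langle Z^jx_a,Z^{*k}y_b\rangle$ depends on $j,k$ only through $j+k$. The objective equals $\gamma'$, so $\gamma'\le\sigma_\star$.

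*Step 3: $\sigma_\star\le\delta_{N_0}$.* A feasible matrix in (5) is the Gram matrix of $m$-tuples $x^{(0)},\dots,x^{(d)}$ and $p$-tuples $y^{(0)},\dots,y^{(d)}$ of vectors in $\mathbb R^{N_0}$. Let $\mathcal X$ and $\mathcal Y$ be spanned by the components of the $x^{(j)}$ and the $y^{(j)}$, respectively, with $j<d$.

By the second line of (5), the rules $x^{(j)}\mapsto x^{(j+1)}$ and $y^{(j)}\mapsto y^{(j+1)}$ define contractions $Z':\mathcal X\to\mathbb R^{N_0}$ and $Z'':\mathcal Y\to\mathbb R^{N_0}$. By the third line, $\langle Z'a,b\rangle=\langle a,Z''b\rangle$ for $a\in\mathcal X$ and $b\in\mathcal Y$. These maps therefore consistently prescribe the first column and the first row of a block operator from $\mathcal X\oplus\mathcal X^\perp$ to $\mathcal Y\oplus\mathcal Y^\perp$.

Parrott's theorem [15] states that a $2\times2$ block operator with contractive first row and first column has a contractive completion. So there is a contraction $Z$ with $Z|_{\mathcal X}=Z'$ and $Z^*|_{\mathcal Y}=Z''$.

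The vectors $G_0[Z]x^{(0)}$ and $\tilde G_1[Z]^*y^{(0)}$ have norm at most one, and their inner product is the objective. By (2) and (3), it is at most $\delta_{N_0}$. ∎

## IV. Reachability Through Cascaded Two-Port Networks

### A. Linear and Incrementally Bounded Channels

**Theorem 2.** For $0<\theta\le\pi/2$, the following statements are equivalent.

1. Some finite cascade with $\|\Delta_k\|_{\rm inc}\le r_k<1$ and $\sum_k\arcsin r_k<\theta$ carries $P_0$ to $P_1$.
2. A single channel with $\Delta\in\mathcal{RH}_\infty$ and $\|\Delta\|_\infty<\sin\theta$ carries $P_0$ to $P_1$.
3. Some map $\Phi:\mathcal G_0\to\mathcal G_1$ satisfies (4) with $r<\sin\theta$.
4. $\delta_\star(P_0,P_1)<\sin\theta$.

Statement 1 covers all linear time-varying cascades. When channels are measured incrementally, neither extra stages, time variation nor nonlinearity enlarges the set of reachable rational plants. The required angle is also the same in both directions.

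The proof needs a refinement of the cone inclusion in [4, Lemma 1], with one scale factor that works for all signals. For linear operators, such a factor is familiar from the theory of operator angles [16].

**Lemma 1.** Let $e_0,\dots,e_l$ lie in a real Hilbert space and satisfy $\|e_k-e_{k-1}\|\le\sin\theta_k\,\|e_{k-1}\|$, where $\theta_k\ge0$ and $\vartheta=\sum\theta_k<\pi/2$. Then
$$\|c\,e_l-e_0\|\le\sin\vartheta\,\|e_0\|,\qquad c=\frac{\cos\vartheta}{\prod_k\cos\theta_k}.$$

*Proof.* Discard the stages with $\theta_k=0$. For $0<\alpha<\pi/2$, put
$$J_\alpha(x,y)=\frac{\cos\alpha\,(\|x\|^2+\|y\|^2)-2\langle x,y\rangle}{\sin\alpha}.$$
Then $\|y\cos\alpha-x\|\le\sin\alpha\,\|x\|$ is equivalent to $J_\alpha(x,y)\le0$. Comparing coefficients shows that
$$J_\alpha(x,y)+J_\beta(y,w)-J_{\alpha+\beta}(x,w)=\frac{\|y\sin(\alpha+\beta)-x\sin\beta-w\sin\alpha\|^2}{\sin\alpha\,\sin\beta\,\sin(\alpha+\beta)}\ge0 .$$
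Set $y_k=e_k/\prod_{j\le k}\cos\theta_j$. The hypotheses say that $J_{\theta_k}(y_{k-1},y_k)\le0$. By induction, $J_\vartheta(y_0,y_l)\le0$, which is the claim. ∎

*Proof of Theorem 2.* The implication 2) ⇒ 1) is immediate, and 3) ⇒ 4) is Proposition 1.

For 1) ⇒ 3), take $z,z'\in\mathcal G_0$ and set
$$e_k=\Gamma_\tau(T_k\cdots T_1z-T_k\cdots T_1z').$$
Lemma 1 applies with $\theta_k=\arcsin r_k$. Hence $\Phi=c\,T_l\cdots T_1$ satisfies (4) with $r=\sin\vartheta<\sin\theta$. It maps $\mathcal G_0$ into $\mathcal G_1$ because $\mathcal G_1$ is a subspace.

For 4) ⇒ 2), Theorem 1 gives $T=G_1Q+\tilde Q\tilde G_0$ with $\|T-I\|_\infty<\sin\theta\le1$. So $T$ is invertible over $\mathcal{RH}_\infty$, and $TG_0=G_1(QG_0)$. The square matrix $QG_0$ has the stable left inverse $L_0T^{-1}G_1$, so it too is invertible over $\mathcal{RH}_\infty$. Therefore $T\mathcal G_0=\mathcal G_1$. ∎

**Corollary 1.** The function $\delta_\star$ is a metric. For every rational controller $C$ stabilizing $P_0$,
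$$\max\{\delta_{\rm gap},\delta_1\}\le\delta_\star\le\delta_{\rm gap}/b_{P_0,C}.$$
In particular, $\delta_\star$ induces the gap topology.

*Proof.* The function $\delta_\star$ is a supremum of pseudometrics and dominates the metric $\delta_1$. A channel of norm $r$ carrying $P_0$ to $P_1$ bounds the directed gap by $r$. Theorem 2 and symmetry thus give $\delta_{\rm gap}\le\delta_\star$.

For the upper bound, take normalized symbols $G_0,G_1$. The directed gap from $\mathcal G_0$ to $\mathcal G_1$ is then $\inf_{Q\in\mathcal H_\infty}\|G_0-G_1Q\|_\infty$ [17]. The closed-loop parallel projection onto $\mathcal G_0$ has the form $G_0L$, where $L$ is stable, $LG_0=I$ and $\|L\|_\infty=1/b_{P_0,C}$. Apply Proposition 1 to $\Phi=G_1QL$, noting that $\Phi-I=(G_1Q-G_0)L$ on $\mathcal G_0$. ∎

### B. Channels Bounded Only in Gain

When only $\|\Delta_k\|$ is constrained, the reduction to one channel and the scalar frequency test remain valid. The proof is in Appendix II.

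**Proposition 2.** Suppose that a cascade with $\vartheta=\sum_k\arcsin\|\Delta_k\|<\pi/2$ carries $P_0$ to $P_1$. Then so does a single channel with $\|\Delta\|\le\sin\vartheta$, and $\delta_1(P_0,P_1)\le\sin\vartheta$.

The corresponding bound already fails for $\delta_2$.

**Theorem 3.** Fix $\mu>0$ and $\varepsilon\in(0,1)$, and let
$$P_0(s)=\frac{g}{(s-1)^2},\qquad P_1(s)=\frac{g}{(s-1)(s-1+\mu g)}.$$
For all sufficiently small $g>0$, the following hold.

1. A single time-invariant nonlinear channel $T=I+\Delta$ with $\|\Delta\|\le\varepsilon$ carries $P_0$ to $P_1$. Moreover, $\Delta$ is strongly causal, and $T$ and $T^{-1}$ have finite incremental gain.
2. Every cascade with $\|\Delta_k\|_{\rm inc}\le r_k<1$ that carries $P_0$ to $P_1$ has $\sum_k\arcsin r_k\ge\arctan2\mu$. This includes all linear cascades.
3. Both $\delta_{\rm gap}(P_0,P_1)$ and $\delta_1(P_0,P_1)$ are at most $\varepsilon$.

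The bound in statement 2 tends to $\pi/2$ as $\mu\to\infty$. The channel in statement 1 meets the regularity assumptions of [5] as well as those of [4].

To describe the construction, let $D=d/dt-1$. The obvious channel adds $\mu Dy$ to $u$, and $Dy$ need not be small relative to $y$. Up to a small error, however, $Dy$ splits nonlinearly into a term much smaller than $y$ and a term of the form $D^2a$. The latter can be absorbed by an $O(g)$ change of the output.

*Proof of Theorem 3.* We use the coprime symbols
$$G_0=\frac1{(s+1)^2}\begin{bmatrix}(s-1)^2\\ g\end{bmatrix},\qquad G_1=G_0+\frac{\mu g}{(s+1)^2}\begin{bmatrix}s-1\\0\end{bmatrix}.$$

*Statement 2.* The matrix $A=\begin{bmatrix}1&2\\0&1\end{bmatrix}$ satisfies $A+A^*\ge0$ and $(A-I)^2=0$. Hence
$$\mathcal G_0(A)=\{(0,y):y\in\mathbb C^2\},\qquad \mathcal G_1(A)=\{(\mu(A-I)y,\,y):y\in\mathbb C^2\}.$$
Taking $y=(0,1)^T$ gives $\delta_2\ge2\mu/\sqrt{1+4\mu^2}$. Now apply Theorem 2.

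*Statement 3.* We have $\|G_1-G_0\|_\infty=\mu g$ and $|G_0(j\omega)|\ge1$. Thus $\delta_{\rm gap}\le\mu g/(1-\mu g)$ when $\mu g<1$. At a scalar frequency $s$, the gap is at most
$$\frac{\mu g|s-1|}{\sqrt{|s-1|^4+g^2}}\le\mu\sqrt{g/2}.$$

*Statement 1.* Assume $g\le1$. Constants below may depend on $\mu$ and $\varepsilon$, but not on $g$. Let $\mathcal W=(s+1)^{-2}\mathcal H_2$, normed by $\|(s+1)^2y\|$. This is the second-order Sobolev space with zero initial values, and
$$\begin{aligned}\mathcal G_0&=\{(u,y):y\in\mathcal W,\ gu=D^2y\},\\ \mathcal G_1&=\{(u,y):y\in\mathcal W,\ gu=D^2y+\mu gDy\}.\end{aligned}\tag{7}$$

*(a) Auxiliary signals.* Choose a smooth compactly supported $\psi$ such that
$$|1-\psi''(\rho)|\le\frac{\varepsilon}{16\mu}|\rho|\qquad(\rho\in\mathbb R).$$
For instance, take $\psi(\rho)=M^2\psi_0(\rho/M)$, where $\psi_0\in C_c^\infty$, $\psi_0''(0)=1$ and $M$ is large.

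For $k=0,1,2$, define $\Psi_k(y,v)=v\,\psi^{(k)}(y/v)$, with $\Psi_k(y,0)=0$. These functions are homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. They satisfy
$$|v-\Psi_2(y,v)|\le\frac{\varepsilon}{16\mu}|y|.\tag{8}$$
Away from the origin, for $k=0,1$,
$$y\,\partial_y\Psi_k+v\,\partial_v\Psi_k=\Psi_k,\qquad v\,\partial_y\Psi_k=\Psi_{k+1}.\tag{9}$$

Introduce the stable strictly proper filters
$$F_k=\frac{8(s-1)^k}{(s+1)^3}\quad(k=0,1,2),\qquad R=\frac{1-F_0}{s-1}=\frac{s^2+4s+7}{(s+1)^3}.$$
For arbitrary $(u,y)\in\mathcal H_2^2$, set
$$v=F_1y+gRu,\qquad a_k=\Psi_k(y,v),\qquad q=v-F_0(v-a_2)-F_2a_0.\tag{10}$$

*(b) The signal $q$ is small on $\mathcal G_0$.* Let $(u,y)\in\mathcal G_0$. Then $v=F_0Dy+(1-F_0)Dy=Dy$, and $Dv=gu$. The signals $a_k$ are absolutely continuous, vanish at $t=0$ and have derivatives in $\mathcal H_2$. The chain rule and (9) give, almost everywhere,
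$$Da_k=a_{k+1}+gw_k,\qquad w_k=u\,\partial_v\Psi_k(y,v)\qquad(k=0,1).$$
On the set where $(y,v)=0$, put $w_k=0$. The identity still holds there, since $\dot a_k=0$ almost everywhere on that set. Therefore
$$F_2a_0=F_1a_1+gF_1w_0=F_0a_2+gF_0w_1+gF_1w_0 .$$
Since $(1-F_0)v=RDv=gRu$, we obtain
$$q=g\,(Ru-F_0w_1-F_1w_0).$$
Each $|w_k|$ is at most a constant times $|u|$. Each impulse response is bounded by a constant times $e^{-t/2}$. So there is a constant $c_0$ such that, on $\mathcal G_0$,
$$|q(t)|\le\eta(t):=c_0\,g\int_0^te^{-(t-t')/2}|u(t')|\,dt'.\tag{11}$$

*(c) The channel.* For arbitrary $(u,y)$, define $\eta$ as in (11) and put $\bar q=\max\{-\eta,\min\{q,\eta\}\}$. Let
$$\Delta\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}\mu F_0(v-a_2)+\mu\bar q-\mu^2gF_1a_0\\-\mu gF_0a_0\end{bmatrix}.\tag{12}$$
This operator is causal and time-invariant. By (8) and $\|F_0\|_\infty=8$, the term $\mu F_0(v-a_2)$ has norm at most $\varepsilon\|y\|/2$. All other terms have gain $O(g)$, because $|\bar q|\le\eta$. Hence $\|\Delta\|\le\varepsilon$ for small $g$.

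*(d) Regularity and invertibility.* Let two inputs differ by $(\tilde u,\tilde y)$. The increments of $v$, $a_k$, $q$, $\eta$ and $\bar q$ are bounded by a constant times $g\|\tilde u\|+\|\tilde y\|$. For some constant $c_1$, the increments of the two rows of (12) are therefore at most
$$c_1(g\|\tilde u\|+\|\tilde y\|)\qquad\text{and}\qquad c_1g\,(g\|\tilde u\|+\|\tilde y\|).$$
In the equivalent norm $\sqrt g\,\|u\|+\|y\|$, the Lipschitz constant of $\Delta$ is at most $2c_1\sqrt g$. For small $g$, the map $T=I+\Delta$ is thus a Lipschitz bijection with Lipschitz inverse. The inverse is causal, being a limit of causal fixed-point iterates.

Every path from the input to the output of $\Delta$ passes through a strictly proper filter. If two inputs agree before time $\tau$, the incremental gain on $[\tau,\tau+h]$ is consequently $O(h)$, uniformly in $\tau$. This is strong causality.

*(e) The image of $\mathcal G_0$.* On $\mathcal G_0$ we have $\bar q=q$ by (11). By (10) and (12), $(u',y')=T(u,y)$ is then given by
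$$u'=u+\mu v-\mu F_2a_0-\mu^2gF_1a_0,\qquad y'=y-\mu gF_0a_0 .$$
So $y'\in\mathcal W$ and
$$D^2y'+\mu gDy'=gu-\mu gF_2a_0+\mu gv-\mu^2g^2F_1a_0=gu'.$$
This proves $T\mathcal G_0\subset\mathcal G_1$.

Finally, $y\mapsto F_0\Psi_0(y,Dy)$ is a Lipschitz map of $\mathcal W$ into itself that does not depend on $g$. For small $g$, the map $y\mapsto y'$ is therefore a bijection of $\mathcal W$. By (7), $T\mathcal G_0=\mathcal G_1$. ∎

**Remark 1.** The nonlinear directed gap [8] and its incremental version [9] minimize the size of $\Phi-I$ over causal bijections $\Phi$ between graphs. Suppose that size is measured on truncated signals, as in (4). Theorem 2 then identifies the incremental gap between rational plants with $\delta_\star$ whenever either is less than one. It is remarked in [9] that the two gaps agree for linear systems. Theorem 3 shows that, with truncated norms, they need not.

## V. Conclusion

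For total angles below $\pi/2$, the rational plants reachable through linear or incrementally bounded two-port cascades form exactly the balls of $\delta_\star$. This metric is computed by one semidefinite program, and it can be close to one when the gap and the pointwise gap are close to zero. Channels bounded only in gain can imitate a distant LTI plant at arbitrarily small cost. For them, when $\delta_\star<1$, the least total angle lies between $\arcsin\delta_1$ and $\arcsin\delta_\star$. We have not obtained an exact formula for that angle.

## Appendix I: Proof of Proposition 1

Every commutative semigroup has a translation-invariant mean $\mathbb M$ on its bounded real functions [13]. It extends to bounded functions with values in a Hilbert space by $\langle\mathbb Mf,x\rangle=\mathbb M\langle f,x\rangle$. The mean commutes with bounded linear operators, and $\mathbb Mf$ lies in the closed convex hull of the values of $f$.

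For $z\in\mathcal G_0$, consider the closed convex set
$$\mathcal C(z)=\{e:\ z+e\in\mathcal G_1,\ \ \|\Gamma_\tau e\|\le r\|\Gamma_\tau z\|\ \text{for all }\tau\}.$$

*Linearity.* By (4), $\Phi(w+z)-\Phi w-z\in\mathcal C(z)$ for all $w\in\mathcal G_0$. Averaging over the additive group $\mathcal G_0$ gives
$$\Lambda_1z=\mathbb M_w[\Phi(w+z)-\Phi w-z]\in\mathcal C(z).$$
Translation invariance makes $\Lambda_1$ additive. Since $\|\Lambda_1z\|\le r\|z\|$, it is linear and bounded.

*Time invariance.* Let $S_h$ be the delay by $h\ge0$. The signal $\Lambda_1S_hz$ lies in $\mathcal C(S_hz)$, so it vanishes on $[0,h)$. Write it as $S_he_h(z)$. Since $\tilde G_1$ commutes with $S_h$, we have $e_h(z)\in\mathcal C(z)$. Also $e_h(S_az)=S_ae_{h+a}(z)$. Hence
$$\Lambda_2z=\mathbb M_h\,e_h(z)\in\mathcal C(z)$$
defines a bounded linear map that commutes with delays.

It follows that $\Lambda_2G_0$ is multiplication by some $E\in\mathcal H_\infty$, and
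$$\tilde G_1(G_0+E)=0,\qquad \|\Gamma_\tau Ex\|\le r\|\Gamma_\tau G_0x\|.$$
By complexification, time shifts and density,
$$\int_{-\infty}^0|Ex|^2dt\le r^2\int_{-\infty}^0|G_0x|^2dt\tag{13}$$
for every complex square-integrable input $x$ on $(-\infty,0]$.

*Evaluation at a matrix frequency.* Let $A$ be diagonalizable with $A+A^*>0$. For $\xi\in\mathbb C^N$, define
$$(\mathcal V\xi)(t)=(A+A^*)^{1/2}e^{At}\xi,\qquad t\le0 .$$
Since $|\mathcal V\xi|^2=\frac{d}{dt}|e^{At}\xi|^2$, the map $\mathcal V$ is an isometry. On $t\le0$, a scalar filter $f\in\mathcal H_\infty$ maps $e^{at}$ to $f(a)e^{at}$ when $\operatorname{Re}a>0$. Hence it maps $\mathcal V\xi$ to $\mathcal Vf(A)\xi$.

Now let $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb C^N)^m$. For each $i\le N$, the $i$th coordinates of $\mathcal V\xi_1,\dots,\mathcal V\xi_m$ form an input for (13). Summing these $N$ inequalities gives
$$|E(A)\xi|\le r\,|G_0(A)\xi|.$$
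Moreover, $G_0(A)\xi+E(A)\xi\in\ker\tilde G_1(A)=\mathcal G_1(A)$. So the gap at $A$ is at most $r$. Such matrices $A$ are dense among the matrix frequencies, and the gap is continuous in $A$. ∎

## Appendix II: Proof of Proposition 2

Apply Lemma 1 to $e_k=\Gamma_\tau T_k\cdots T_1z$. The operator $T=c\,T_l\cdots T_1$ then satisfies
$$\|\Gamma_\tau(Tz-z)\|\le\sin\vartheta\,\|\Gamma_\tau z\|$$
for all $z$ and $\tau$. It is a channel with $\|T-I\|\le\sin\vartheta$, and it carries $P_0$ to $P_1$.

Fix $s_0=\sigma+j\omega_0$ with $\sigma>0$. Square the last inequality, multiply by $2\sigma e^{-2\sigma\tau}$ and integrate over $\tau$. For each $z\in\mathcal G_0$ we obtain $w\in\mathcal G_1$ with
$$\|e^{-\sigma t}(w-z)\|\le\sin\vartheta\,\|e^{-\sigma t}z\|.$$
Treating real and imaginary parts separately extends this to complex $z$. By Plancherel's theorem on the line $s=\sigma+j\omega$,
$$\int\operatorname{dist}\big(\hat z(s),\mathcal G_1(s)\big)^2d\omega\le\sin^2\vartheta\int|\hat z(s)|^2d\omega .$$

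Take $z=G_0\Gamma_\tau(e^{s_0t}\xi)$ with $\xi\in\mathbb C^m$. Then $\hat z(s)=k_\tau(\omega)G_0(s)\xi$, where $|k_\tau|^2/(2\pi\tau)$ is the Fejér kernel centered at $\omega_0$. Letting $\tau\to\infty$ gives
$$\operatorname{dist}\big(G_0(s_0)\xi,\mathcal G_1(s_0)\big)\le\sin\vartheta\,|G_0(s_0)\xi|.$$
Continuity covers $\sigma=0$, so $\delta_1\le\sin\vartheta$. ∎
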